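\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,parskip,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\PC}{\mathsf{PC}}
\newcommand{\FS}{\mathcal{F}_{\mathcal{S}}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
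\newtheorem{fact}[theorem]{Fact}

\title{A note on planted cliques and\\ tolerant stabilizer testing by Bell sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arunachalam, Bravyi and Dutt used Bell sampling to decide, in polynomial time and with $\poly(1/\eps)$ copies for any number of qubits, whether a pure state has stabilizer fidelity at least $\eps$ or at most $\eps^C$. Assuming the planted clique conjecture, we find the best exponent in $\poly(1/\eps)$ for testers of this kind: $O(\eps^{-4})$ copies suffice, and $O(\eps^{-4+\delta})$ copies do not, for any $\delta>0$ and however large $C$ is. The lower bound holds even if, before each Bell measurement, the tester measures one adaptively chosen set of commuting Paulis on both copies. Under the quantum version of the conjecture, it also holds for arbitrary non-adaptive two-copy measurements. The obstruction is computational, since $O(\eps^{-2}\log(1/\eps))$ Bell samples suffice in quasipolynomial time. It also depends on the measurements, since a collective measurement succeeds in polynomial time with $O(\eps^{-2})$ copies.
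\end{abstract}

\section{Introduction}
Let $\FS(\ket\psi)$ be the largest value of $|\langle\phi|\psi\rangle|^2$ over stabilizer states $\ket\phi$. This note asks how many copies an efficient algorithm needs for the following task.

\begin{problem}[$(\eps_1,\eps_2)$-testing]\label{prob}
The input consists of copies of an $n$-qubit pure state $\ket\psi$. With probability at least $2/3$, accept if $\FS(\ket\psi)\ge\eps_1$ and reject if $\FS(\ket\psi)\le\eps_2$.
\end{problem}

Arunachalam, Bravyi and Dutt~\cite{ABD} proved a polynomial inverse theorem for the Gowers-$3$ norm of quantum states; see also \cite{AD,BDH,MT} and the survey~\cite{survey}. They deduced that $(\eps,\eps^C)$-testing can be done in polynomial time with a number of copies that does not depend on $n$. Their tester repeats the Bell difference sampling test of~\cite{GNW} until it can see a bias of $\eps^6$, which takes $O(\eps^{-12})$ copies.

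Much less is known from below. For single-copy measurements or limited quantum memory, the number of copies must grow with $n$~\cite{HH,AS,BEGMS}. Once two copies can be measured together, the best bound we know of is $\Omega(1/\eps)$, as in the lower bound of~\cite{CGYZ} for estimating stabilizer fidelity. We show that, for Bell sampling, the exponent is $2$ if time is unrestricted and, under a standard conjecture, $4$ in polynomial time.

\paragraph{Testers and planted cliques.}
Our lower bounds concern two kinds of testers. Both work in rounds, consume two fresh copies per round, and keep only classical information between rounds.
\begin{itemize}
\item A \emph{Bell--Pauli tester} is controlled by a classical randomized algorithm. In each round it uses all earlier outcomes to choose a Clifford unitary and an integer $0\le\ell\le n$. It applies this unitary to each copy, measures the first $\ell$ qubits of both copies in the computational basis, and measures the other $n-\ell$ pairs of qubits in the Bell basis.
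\item A \emph{non-adaptive two-copy tester} may use any two-copy measurements, Clifford or not, but chooses all of them before seeing an outcome.
\end{itemize}
The case $\ell=0$ is Bell sampling, and $\ell=n$ gives single-copy Clifford measurements. The tester of~\cite{ABD} is a Bell--Pauli tester with $\ell\le1$. We use the following assumption, which goes back to~\cite{Jer,Kuc} and underlies many lower bounds in classical statistics~\cite{BR,BB}.

\begin{conjecture}[Planted clique]\label{conj}
Let $a>0$ be a constant and $k=k(m)\le m^{1/2-a}$. Every family of randomized circuits of size $\poly(m)$ has advantage $o(1)$ in distinguishing a uniformly random graph on $m$ vertices from one in which a uniformly random set of $k$ vertices has been made a clique.
\end{conjecture}

The \emph{quantum version} of the conjecture is the same statement for quantum circuits. Our main result is as follows.

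\begin{theorem}\label{thm:lower}
Let $\delta>0$ and $C>1$ be constants, and consider testers that solve $(\eps,\eps^C)$-testing for all $n$ and all $\eps\le1/2$.
\begin{enumerate}[$(i)$]
\item Assuming Conjecture~\ref{conj}, no Bell--Pauli tester uses $O(\eps^{-4+\delta})$ copies and $\poly(n,1/\eps)$ time.
\item Assuming the quantum version of Conjecture~\ref{conj}, the same holds for non-adaptive two-copy testers.
\item Unconditionally, testers of either kind need $\Omega(\eps^{-2})$ copies, whatever their running time.
\end{enumerate}
\end{theorem}

The hard instances have $n=\poly(1/\eps)$ qubits, and the states to be rejected have stabilizer fidelity at most $2^{-n/2}$. So even an exponentially wide promise gap does not help. The next theorem is unconditional. Its first two parts show that both exponents above are optimal, and its third part shows that some restriction on the measurements is needed.

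\begin{theorem}\label{thm:upper}
There is a constant $C>1$ such that, for all $n$ and $\eps\le1/2$, $(\eps,\eps^C)$-testing can be solved
\begin{enumerate}[$(i)$]
\item with $O(\eps^{-4})$ Bell samples in time $n\cdot\poly(1/\eps)$;
\item with $O(\eps^{-2}\log(1/\eps))$ Bell samples in time $n\cdot(1/\eps)^{O(\log(1/\eps))}$;
\item with a collective measurement on $O(\eps^{-2})$ copies in time $\poly(n,1/\eps)$.
\end{enumerate}
\end{theorem}

\paragraph{Idea of the proof.}
Take $\sqrt\eps\,\ket S+\sqrt{1-\eps}\,\ket\varphi$, where $\ket S$ is a random stabilizer state and $\ket\varphi$ is Haar random. Among $m$ Bell samples, about $\eps^2m$ come from $\ket S$. Up to a switching operation, they form a planted clique in the commutation graph of the samples. This clique has size $\log m$ near $m=\eps^{-2}$ and size $\sqrt m$ at $m=\eps^{-4}$.

The difficulty is that other measurements can see the \emph{signs} of the stabilizers of $\ket S$, which the graph does not contain. We show that a non-adaptive measurement cannot exploit these signs. A Bell--Pauli round can exploit them only if the group it measures contains a product of planted samples. That group may be exponentially large, so a reduction cannot search it for such a product. We instead show that a tester which finds such a group too often can also guess two clique vertices too often, and that this contradicts Conjecture~\ref{conj}.

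\section{Proof of main result}
\subsection{Notation}
We write $N=2^n$ and $[m]=\{1,\dots,m\}$, and take logarithms to base $2$. For $x=(a,b)\in\FF_2^{2n}$, let $W_x=i^{a\cdot b}X^aZ^b$ be the Hermitian Weyl operator and let $Q(x)=a\cdot b\bmod2$. With $[x,y]$ the symplectic form, we have
\[
W_xW_y=(-1)^{[x,y]}W_yW_x,\qquad W_x^T=(-1)^{Q(x)}W_x,\qquad Q(x+y)=Q(x)+Q(y)+[x,y].
\]
The Bell basis is $\ket z=(W_z\otimes I)N^{-1/2}\sum_j\ket{j,j}$ for $z\in\FF_2^{2n}$. If $F$ swaps the two copies, then
\begin{equation}\label{eq:bell}
(W_x\otimes W_x)\ket z=(-1)^{[x,z]+Q(x)}\ket z,\qquad F\ket z=(-1)^{Q(z)}\ket z.
\end{equation}
Let $P=(I+F)/2$ and $\calQ=\{z:Q(z)=0\}$. The state $\omega=P/\Tr P$ is the uniform mixture of the $\ket z$ with $z\in\calQ$. The channel $\calD(\rho)=\Exp_w(W_w\otimes W_w)\rho(W_w\otimes W_w)$ is dephasing in the Bell basis.

For a pure state $\Psi=\ket\psi\bra\psi$, put $\alpha_x=\Tr(W_x\Psi)$. A \emph{Bell sample} is the outcome $z$ of measuring $\Psi\otimes\Psi$ in the Bell basis. By~\eqref{eq:bell},
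\begin{equation}\label{eq:fourier}
z\in\calQ\qquad\text{and}\qquad \Exp_z(-1)^{[x,z]}=(-1)^{Q(x)}\alpha_x^2.
\end{equation}

A Bell--Pauli round is specified by the isotropic subspace $V$ of Paulis measured on each copy. It measures in the joint eigenbasis $\{\ket o\}$ of the operators $W_x\otimes W_y$ with $(x,y)$ in
\[
M_V=\{(x,y):x\in V^\perp,\ x+y\in V\}.
\]

Throughout, $S$ is the density matrix of a uniformly random stabilizer state and $S_x=\Tr(W_xS)$. Thus $S_x=\pm1$ on a Lagrangian subspace $L$, and $S_x=0$ elsewhere. Stabilizer states form a $2$-design, that is, $\Exp S\otimes S=\omega$. By~\eqref{eq:fourier}, a Bell sample of $S$ is uniform on
\[
C_L=\{z:[x,z]=Q(x)\text{ for all }x\in L\},
\]
which is a coset of $L$. We need to know what such samples reveal about $L$.

\begin{fact}\label{fact:posterior}
Condition on $k\ge0$ Bell samples $z_1,\dots,z_k$ of $S$, and let $Z=\Span\{z_i+z_j\}$. Condition further on $Y\subseteq L$, where $Y\supseteq Z$ is a subspace of dimension $e$ for which this event is possible. Call $x\in Y^\perp\setminus Y$ \emph{admissible} if $k=0$ or $Q(x+z_1)=0$.
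\begin{enumerate}[$(i)$]
\item Every vector of $L\setminus Y$ is admissible. All admissible vectors lie in $L$ with the same probability, which is at most $2^{e+1}/N$.
\item For $s\ge1$, we have $\sum_{x_1,\dots,x_s}\Pr[x_1,\dots,x_s\in L]^2\le2^{s(e+s+1)}$.
\end{enumerate}
\end{fact}
\begin{proof}
Put $d=n-e$. If $k=0$, then $L/Y$ is a uniform Lagrangian subspace of $Y^\perp/Y$, and it contains each nonzero vector with probability $1/(2^d+1)$.

If $k\ge1$, then the samples all lie in $C_L$ exactly when $Z\subseteq L$ and the quadratic form $Q(x)+[x,z_1]=Q(x+z_1)$ vanishes on $L$. So $L/Y$ is a uniform maximal totally singular subspace of a hyperbolic quadratic space of dimension $2d$. That space has $(2^d-1)(2^{d-1}+1)$ nonzero singular vectors, and its isometry group is transitive on them by Witt's theorem. Each therefore lies in $L/Y$ with probability $1/(2^{d-1}+1)$. This proves $(i)$.

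Since $\sum_x\Pr[x\in L]=N$, part $(i)$ gives $\sum_x\Pr[x\in L]^2\le2^e+2^{e+1}\le 2^{e+2}$. Adding $x_1,\dots,x_s$ to $Y$ one at a time bounds the sum in $(ii)$ by $\prod_{i=0}^{s-1}2^{e+i+2}\le2^{s(e+s+1)}$.
\end{proof}

Finally, we store a graph on $[m]$ as a symmetric matrix $G$ over $\FF_2$ with zero diagonal, where $G_{ij}=0$ means that $i$ and $j$ are adjacent. In the distribution $\PC(m,p)$, each vertex joins a set $K$ independently with probability $p$, the entries inside $K$ are $0$, and the other entries above the diagonal are independent uniform bits. Thus $\PC(m,0)$ is uniform. We call $p=p(m)$ \emph{subcritical} if $m^{-3/4}\le p\le m^{-1/2-a}$ for some constant $a>0$ and all large $m$. For $B\subseteq[m]$, the space $\FF_2^B$ consists of the vectors of $\FF_2^m$ supported in $B$.

\subsection{Main lemma}
Here we replace the copies seen by a tester with Bell states computed from a graph. Nothing in this subsection depends on the running time. Fix a tester of either kind with $m$ rounds, and let $n\ge m^3$ be large. \emph{Negligible} means $2^{-\Omega(n)}$. The \emph{transcript} consists of the tester's coins and outcomes, and distances between distributions are in total variation.

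Let $\ket\varphi$ be a Haar random unit vector orthogonal to $\ket S$, and define
\begin{equation}\label{eq:instance}
\ket{\psi_\eps}=\sqrt\eps\,\ket S+\sqrt{1-\eps}\,\ket\varphi.
\end{equation}
Then $\FS(\ket{\psi_\eps})\ge\eps$. The fidelity of $\ket{\psi_0}$ with any fixed state exceeds $N^{-1/2}$ with probability at most $(1-N^{-1/2})^{N-2}$. As there are $2^{O(n^2)}$ stabilizer states, $\FS(\ket{\psi_0})\le2^{-n/2}$ except with negligible probability. For $p,b\ge0$ with $p+b\le1$, define the two-copy states
\begin{equation}\label{eq:sigma}
\tau_S=\frac{2}{N+1}P(S\otimes I)P,\qquad \sigma_S=p\,S\otimes S+b\,\tau_S+(1-p-b)\,\omega.
\end{equation}

\begin{claim}\label{claim:fresh}
Let $p=\eps^2$ and $b=2\eps(1-\eps)$. The transcript on $\ket{\psi_\eps}$ is within negligible distance of the transcript obtained by giving the tester a fresh copy of $\sigma_S$ in each round, with the same $S$ in all rounds.
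\end{claim}
\begin{proof}
Fix $S$ and the coins. Averaging over $\varphi$, whose phase is uniform, gives
\[
\Exp_\varphi\Psi_\eps\otimes\Psi_\eps=\eps^2S\otimes S+4\eps(1-\eps)P\Big(S\otimes\frac{I-S}{N-1}\Big)P+(1-\eps)^2\Exp_\varphi(\ket\varphi\bra\varphi)^{\otimes2},
\]
which is within $O(1/N)$ of $\sigma_S$ in trace norm.

The vectors $\ket v=\ket{\psi_\eps}^{\otimes t}$ form an orbit of the unitary group of $\ket S^\perp$. Let $\rho=\Exp\ket v\bra v$, with inverse taken on its support. Then $\bra v\rho^{-1}\ket v$ is constant on the orbit, so it equals the rank of $\rho$. Hence $\ket v\bra v\preceq N^t\rho$. After any outcomes of earlier rounds, the posterior distribution of $\varphi$ thus has density at most $N^{2m}$ with respect to Haar measure.

For Hermitian $O$ with $\|O\|\le1$, the function $\varphi\mapsto\Tr(O\,\Psi_\eps\otimes\Psi_\eps)$ is $4$-Lipschitz. By L\'evy's concentration inequality, it is more than $N^{-1/4}$ from its Haar mean on a set of Haar measure $e^{-\Omega(\sqrt N)}$. This set has negligible posterior measure. So, given any earlier outcomes, the state of the next pair is within negligible trace distance of $\sigma_S$. Summing over the rounds proves the claim.
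\end{proof}

Note that $\calD(\tau_S)=\calD(\omega)=\omega$. Our main lemma gives conditions under which dephasing one round cannot be noticed, even by someone who holds its outcome and many more copies of $S$.

\begin{lemma}\label{lem:main}
Let $r=2m$, let $\{E_o\}$ be a fixed two-copy POVM, and let $X_S$ be either $S\otimes S-\calD(S\otimes S)$ or $\tau_S-\omega$. Then
\[
\Delta:=\sum_o\Big\|\Exp_S\big[\Tr(E_oX_S)\,S^{\otimes r}\big]\Big\|_1
\]
is negligible in each of the following cases.
\begin{enumerate}[$(a)$]
\item $S$ is conditioned on $k\le m$ Bell samples whose differences span $Z$, and the POVM is a Bell--Pauli round with $V\cap Z=\{0\}$.
\item $S$ is uniform and the POVM is arbitrary.
\end{enumerate}
\end{lemma}
\begin{proof}
Expanding $S^{\otimes r}$ in Weyl operators shows that, for any real function $g$,
\begin{equation}\label{eq:hs}
\big\|\Exp g(S)S^{\otimes r}\big\|_1^2\le N^r\big\|\Exp g(S)S^{\otimes r}\big\|_2^2=\sum_{x_1,\dots,x_r}\big(\Exp g(S)S_{x_1}\cdots S_{x_r}\big)^2.
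\end{equation}

\emph{Case $(a)$.} Let $\chi_o(x,y)=\bra oW_x\otimes W_y\ket o$. This is $0$ outside $M_V$. For $(x,y)\in M_V$, the functions $o\mapsto\chi_o(x,y)$ are $\pm1$-valued and orthonormal under the uniform distribution on the $N^2$ outcomes. We claim that
\begin{equation}\label{eq:form}
\bra oX_S\ket o=\frac{\theta_o}{N^2}\sum_{(x,y)\in M'}\chi_o(x,y)S_xS_y
\end{equation}
for some $|\theta_o|\le1$ and $M'\subseteq\{(x,y)\in M_V:x\ne y\}$ that do not depend on $S$. For the first choice of $X_S$ this holds with $\theta_o=1$, because $\calD$ keeps exactly the terms with $x=y$. For the second, write
\[
\tau_S-\omega=\frac1{2N(N+1)}\sum_{u\ne0}S_u\,(I+F)(W_u\otimes I+I\otimes W_u).
\]
Conjugation by $W_w\otimes W_w$ with $w\in V^\perp$ fixes $\ket o\bra o$ and multiplies the $u$th term by $(-1)^{[u,w]}$. So only $u\in V$ contributes. For such $u$, the vector $\ket o$ is an eigenvector of $W_u\otimes I$ and of $I\otimes W_u$. This gives~\eqref{eq:form}, where $M'$ consists of the pairs $(u,0)$ and $(0,u)$ with $0\ne u\in V$, and $\theta_o=N(1+\bra oF\ket o)/(2N+2)$.

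Now apply Cauchy--Schwarz over $o$, then~\eqref{eq:hs}, then orthonormality. Writing $u=x+y$, we get
\[
\Delta^2\le\sum_{0\ne u\in V}\ \sum_{x,x_1,\dots,x_r}\Pr[u,x,x_1,\dots,x_r\in L]^2\le N\Big(\frac{2^{k+1}}N\Big)^2\,2^{(r+1)(k+r+3)}.
\]
The last step uses $|V|\le N$, Fact~\ref{fact:posterior}$(i)$ with $Y=Z$ and $u\notin Z$, and Fact~\ref{fact:posterior}$(ii)$ with $Y=Z+\Span\{u\}$. The bound is $2^{O(m^2)}/N$, which is negligible.

\emph{Case $(b)$.} The channel that discards one copy and applies $\rho\mapsto\frac2{N+1}P(\rho\otimes I)P$ maps the first choice of $X_S$ to the second. We can absorb it into the POVM, so we consider only the first choice. This operator is supported on the symmetric subspace. Compressing the POVM to that subspace and refining it cannot decrease $\Delta$. We may thus assume that $E_o=w_o\ket{\xi_o}\bra{\xi_o}$, where the $\xi_o$ are symmetric unit vectors and $\sum_ow_o\le N^2$. It suffices to show that the right side of~\eqref{eq:hs} is negligible when $g(S)=N^2\bra\xi X_S\ket\xi$ for a symmetric unit vector $\xi$.

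Put $c(x,y)=\bra\xi W_x\otimes W_y\ket\xi$. Fix $x_1,\dots,x_r$, with span $Y$ and sum $u$. We may assume that $Y$ is isotropic, since otherwise the corresponding term is zero. Replacing $S$ by $W_wSW_w$ multiplies $S_{x_1}\cdots S_{x_r}$ by $(-1)^{[u,w]}$. Averaging over $w$ shows that the term vanishes if $u=0$, and that $\calD(S\otimes S)$ does not contribute to it if $u\ne0$.

Suppose that $u\neq 0$. Given $Y\subseteq L$ and the signs $(S_y)_{y\in Y}$, the state $S$ is a uniform stabilizer state in the range of $\Pi=|Y|^{-1}\sum_{y\in Y}S_yW_y$, which has dimension $N'=N/|Y|$. By the $2$-design property, the conditional mean of $\bra\xi S\otimes S\ket\xi$ is $2\bra\xi\Pi\otimes\Pi\ket\xi/(N'(N'+1))$. When we multiply by $S_{x_1}\cdots S_{x_r}$ and average over the signs, only the terms $W_y\otimes W_{y+u}$ of $\Pi\otimes\Pi$ remain. Hence
\[
\big|\Exp g(S)S_{x_1}\cdots S_{x_r}\big|\le2\Pr[Y\subseteq L]\sum_{y\in Y}|c(y,y+u)|.
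\]
For $v\in\FF_2^r$, let $y_v=\sum_iv_ix_i$. By Cauchy--Schwarz, the right side of~\eqref{eq:hs} is at most
\[
2^{r+2}\sum_{v\in\FF_2^r}\ \sum_{x_1,\dots,x_r:\,u\ne0}\Pr[Y\subseteq L]^2\,c(y_v,y_v+u)^2.
\]
The weights $\Pr[Y\subseteq L]^2$ are invariant under the symplectic group, and they sum to at most $2^{r(r+1)}$ by Fact~\ref{fact:posterior}. So we may replace $c^2$ by its average over the orbit of $(y_v,y_v+u)$. There are three possible orbits: the pairs $(y,0)$ with $y\ne0$, the pairs $(0,y)$ with $y\ne0$, and the commuting linearly independent pairs. The first two have $N^2-1$ elements each, and $c^2$ sums to at most $N$ on each. The third has $(N^2-1)(N^2/2-2)$ elements, and $c^2$ sums to at most $N^2$ on it. Every average is $O(1/N)$, so the total is again $2^{O(m^2)}/N$.
\end{proof}

Giving the tester $\calD(\sigma_S)$ in every round amounts to the following \emph{ideal experiment}. Each $j\in[m]$ joins a set $K$ independently with probability $p$. If $j\in K$, then $z_j$ is a Bell sample of $S$, and otherwise $z_j$ is uniform on $\calQ$. In round $j$ the tester receives $\ket{z_j}$. For a Bell--Pauli tester, we say that round $j$ is a \emph{hit} if the subspace $V_j$ chosen in that round contains a nonzero vector of
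\[
Z_j=\Span\{z_i+z_{i'}:i,i'\in K,\ i,i'<j\}.
\]

\begin{corollary}\label{cor:hybrid}
For a non-adaptive two-copy tester, the distance between the transcript on copies of $\sigma_S$ and the ideal transcript is negligible. For a Bell--Pauli tester, it is at most
\[
(p+b)\sum_{j=1}^m\Pr[\text{round $j$ of the ideal experiment is a hit}]
\]
plus a negligible term.
\end{corollary}
\begin{proof}
In the $j$th hybrid, run the first $j$ rounds as in the ideal experiment and use $\sigma_S$ afterwards. Hybrids $j-1$ and $j$ differ only in the state supplied in round $j$. Both $\sigma_S$ and $\calD(\sigma_S)$ can be prepared from $S\otimes S$. For a non-adaptive tester with fixed coins, all other rounds can therefore be generated from $S^{\otimes2m}$, and Lemma~\ref{lem:main}$(b)$ applies.

For a Bell--Pauli tester, condition on the coins and on the labels $1[i\in K]$, vectors $z_i$ and outcomes of all rounds $i<j$. This fixes $V_j$ and $Z_j$. Its only effect on $S$ is to condition on the Bell samples $z_i$ with $i\in K$. The rest of the transcript can be generated from the outcome of round $j$ and $S^{\otimes2m}$. If round $j$ is not a hit, Lemma~\ref{lem:main}$(a)$ applies. If it is a hit, we use that $\sigma_S$ and $\calD(\sigma_S)$ have trace distance at most $p+b$.
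\end{proof}

We now simulate the ideal experiment from a graph $G$. Choose a uniform $s\in\FF_2^m$ and put $\widetilde G_{ij}=G_{ij}+s_i+s_j$. For $j=1,\dots,m$, choose $z_j$ uniformly from
\begin{equation}\label{eq:embed}
\{z\in\calQ:[z,z_i]=\widetilde G_{ij}\text{ for all }i<j\},
\end{equation}
and abort if the vectors become linearly dependent.

\begin{claim}\label{claim:graph}
Up to negligible error, this procedure can be run in time $\poly(n)$. If $G\sim\PC(m,p)$, the distribution of $(K,z_1,\dots,z_m)$ is within negligible distance of that in the ideal experiment.
\end{claim}
\begin{proof}
Fix $K$ and linearly independent $z_1,\dots,z_{j-1}$. For $g\in\FF_2^{j-1}$, let $\calQ_g$ be the set of $z\in\calQ$ with $[z,z_i]=g_i$ for all $i<j$. Since $|\sum_z(-1)^{Q(z)+[x,z]}|=2^n$ for every $x$, expanding the indicator of $\calQ_g$ in characters gives $\big||\calQ_g|-2^{2n-j}\big|\le2^n$. So the sets $\calQ_g$ have equal sizes up to a negligible relative error, rejection sampling from~\eqref{eq:embed} is efficient, and an abort has negligible probability.

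If $j\notin K$ or $j=\min K$, then the ideal $z_j$ is uniform on $\calQ$, and $(\widetilde G_{ij})_{i<j}$ is a uniform vector. The two distributions of $z_j$ thus agree up to negligible error.

Otherwise let $i_0=\min K$. In the ideal experiment, $z_j+z_{i_0}$ is uniform on $L$. By Fact~\ref{fact:posterior}$(i)$, up to negligible error $z_j$ is uniform on $\{z\in\calQ:z+z_{i_0}\in Z_j^\perp\}$. This is the union of the sets $\calQ_g$ with
\[
g_i+g_{i_0}=[z_i,z_{i_0}]\qquad\text{for all }i\in K,\ i<j.
\]
In the simulation, $[z_i,z_{i_0}]=s_i+s_{i_0}$ and $\widetilde G_{ij}=s_i+s_j$ for these $i$. The bit $s_j$ and the entries $G_{ij}$ with $i\notin K$ are fresh and uniform. So $(\widetilde G_{ij})_{i<j}$ is uniform on the same set of vectors $g$. Induction on $j$ completes the proof.
\end{proof}

\subsection{Efficient testers rarely hit}
With enough time, a tester could find the clique and then hit in every later round. To exclude this for efficient testers, we prove the following statement about graphs. In this subsection we assume Conjecture~\ref{conj}, and \emph{efficient} means computed by randomized circuits of size $\poly(m)$.

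\begin{lemma}\label{lem:hit}
Let $p$ be subcritical. Suppose that an efficient algorithm, given $G\sim\PC(m,p)$, outputs a basis of a subspace $U\subseteq\FF_2^m$ of even-weight vectors such that $u^TGv=0$ for all $u,v\in U$. Then
\[
\Pr\big[U\cap\FF_2^K\ne\{0\}\big]=O(p^2\log^{10}m).
\]
\end{lemma}

The span of one fixed vector of weight two achieves $p^2$, so this is tight up to the logarithms. We first need a form of Conjecture~\ref{conj} that applies to rare events. Its proof follows the vertex-resampling method of Nagda and Raghavendra~\cite{NR}; see also Hirahara and Shimizu~\cite{HS}.

\begin{claim}\label{claim:rare}
Let $p$ be subcritical and $c>0$ a constant. Suppose that an efficient test accepts $\PC(m,p)$ with probability $\mu_1$ and $\PC(m,0)$ with probability $\mu_0$. Then $\mu_1\le\frac32\mu_0+m^{-c}$ for all large $m$. Under the quantum version of the conjecture, this also holds for quantum tests.
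\end{claim}
\begin{proof}
Suppose that the inequality fails for infinitely many $m$, and consider only these. We may let the test begin by randomly relabelling the vertices. Its acceptance probability on a random graph with a given planted set is then a function $g(\kappa)$ of the size $\kappa$ of that set.

With $a$ as in the definition of subcritical, put $k=mp$, $k'=\lceil km^{a/2}\rceil$ and $\rho=k/k'\le m^{-a/2}$. Then $k'\le m^{1/2-a/3}$ for large $m$. Given a graph $G$, put each vertex in a set $A$ independently with probability $\rho$, and resample every entry that is not inside $A$. Let $f_A(G)$ be the probability, given $A$, that the test accepts the result, and let $f=\Exp_Af_A$. For uniform $G$ the mean of $f$ is $\mu_0<\frac23\mu_1$, so Markov's inequality gives
\begin{equation}\label{eq:null}
\Pr[f(G)\ge0.8\mu_1]\le5/6.
\end{equation}

Now let $G$ be random with a clique planted on a fixed set $K'$ of size $k'$. Write $f=\sum_\kappa w_\kappa f_\kappa$, where $w_\kappa=\Pr[|A\cap K'|=\kappa]$ and $f_\kappa$ is the average of $f_A$ under this condition. Each such $f_A$ has mean $g(\kappa)$. Let $J=\{\kappa:|\kappa-k|\le\sqrt k\log m\}$. If $\pi_\lambda$ is the Poisson mass function with mean $\lambda$, then
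\[
\Pr[\Bin(M,k/M)=\kappa]=\pi_k(\kappa)\cdot\frac{\pi_{M-k}(M-\kappa)}{\pi_M(M)}.
\]
For $M\in\{m,k'\}$ we have $(k/M)\log^2m\to0$, so by Stirling's formula the last fraction is $1+o(1)$ uniformly on $J$. Also, $\Bin(m,p)$ lies outside $J$ with probability $m^{-\omega(1)}$, while $\mu_1\ge m^{-c}$. Therefore
\begin{equation}\label{eq:mean}
\sum_{\kappa\in J}w_\kappa g(\kappa)=(1+o(1))\mu_1.
\end{equation}

Fix $\kappa\in J$, and take Fourier expansions in the uniform bits $G_{ij}$ with $\{i,j\}\not\subseteq K'$. Let $H$ be a set of such pairs that covers $v(H)$ vertices. The coefficient $\widehat{f_A}(H)$ vanishes unless $A$ contains all these vertices. Given $|A\cap K'|=\kappa\le2k$, this has probability at most $(2\rho)^{v(H)}$. By Cauchy--Schwarz,
\[
\widehat{f_\kappa}(H)^2\le(2\rho)^{v(H)}\Exp_A\big[\widehat{f_A}(H)^2\ \big|\ |A\cap K'|=\kappa\big].
\]
Choose a constant $d$ with $(2\rho)^d\le m^{-2c-2}$. By Parseval's identity, the sets with $v(H)>d$ contribute at most $m^{-2c-2}$ to $\Var f_\kappa$. The other sets have $|H|\le d^2$. The hypercontractive inequality~\cite[Chapter~9]{OD} states that $\sum_H\theta^{|H|}\widehat h(H)^2\le\|h\|_{1+\theta}^2$ for real functions $h$ of uniform bits and $0\le\theta\le1$. Taking $\theta=1/\log m$ and using $0\le f_A\le1$, we get
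\[
\sum_{|H|\le d^2}\widehat{f_A}(H)^2\le(\log m)^{d^2}g(\kappa)^{2/(1+\theta)}=O\big((\log m)^{d^2}(g(\kappa)+m^{-c-1})^2\big).
\]
Every nonempty $H$ gains a factor $2\rho\le2m^{-a/2}$, so $f_\kappa$ has standard deviation $o(g(\kappa))+O(m^{-c-1})$, uniformly on $J$.

By~\eqref{eq:mean} and the triangle inequality, $\sum_{\kappa\in J}w_\kappa f_\kappa$ has mean $(1+o(1))\mu_1$ and standard deviation $o(\mu_1)$. Thus $f(G)\ge0.95\mu_1$ with probability $1-o(1)$. With $\poly(m)$ runs of the test, we can estimate $f(G)$ to within $0.04\mu_1$ with probability $1-o(1)$. Compare the estimate with $0.9\mu_1$. By~\eqref{eq:null}, this detects a planted $k'$-clique with advantage $1/6-o(1)$, contradicting the conjecture.
\end{proof}

\begin{claim}\label{claim:pair}
Let $p$ be subcritical. If an efficient algorithm is given $G\sim\PC(m,p)$ and outputs two distinct vertices, then both lie in $K$ with probability $O(p^2)$.
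\end{claim}
\begin{proof}
By randomly relabelling the vertices, we may assume that the algorithm treats them symmetrically. Let $E$ be the event that it outputs the ordered pair $(1,2)$. Its success probability is $m(m-1)p^2\Pr[E\mid1,2\in K]$, so we must show that $\Pr[E\mid1,2\in K]=O(m^{-2})$. On a uniform graph, $E$ has probability $1/(m(m-1))$.

Put $\theta=(1+3p)/4$, and transform a graph $G'$ into a graph $G$ as follows. Set $G_{12}=0$, and put each $i\ge3$ in a set $R$ independently with probability $\theta$. Let $(G_{1i},G_{2i})$ be $(0,0)$ if $i\in R$, and uniform among the other three values if not. Copy the entries inside $R$ from $G'$, and choose the remaining entries uniformly.

If $G'\sim\PC(m,p/\theta)$, then $G$ is distributed as $\PC(m,p)$ conditioned on $1,2\in K$. If $G'$ is uniform, then the density of $G$ with respect to the uniform distribution is at most
\[
2(1+3p)^{|R|}(1-p)^{m-2-|R|}\le2\exp\big(p(4|R|-m+2)\big).
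\]
Except with probability $m^{-\omega(1)}$, we have $|R|\le\theta m+\sqrt m\log m$, and then this density is at most $2+o(1)$ because $p$ is subcritical. So $E$ has probability $O(m^{-2})$ when $G'$ is uniform. Now apply Claim~\ref{claim:rare}, with $p/\theta$ and $c=2$, to the test that builds $G$ from $G'$ and checks $E$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
We create an instance for which we know a small set containing $K$, while the algorithm does not. Let $\beta=\log^{-4}m$, and let $G'\sim\PC(m,p/\beta)$ have planted set $K'$. Put each vertex in a set $B$ independently with probability $\beta$, and resample all entries that are not inside $B$. The result $G$ has distribution $\PC(m,p)$, with planted set $K=K'\cap B$. Run the algorithm on $G$ to get $U$, and compute $U_B=U\cap\FF_2^B$. Choose a uniform $u\in U_B$ and output two random distinct elements of its support, or any two vertices if $u=0$.

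We claim that, except with probability $m^{-\omega(1)}$,
\begin{equation}\label{eq:good}
\text{every $u\in U_B$ of weight at least $\log m$ has at least half of its support in $K$.}
\end{equation}
Let $\bar u$ denote the restriction of $u$ to $[m]\setminus K$. Fix $K$ and $w\in[m]$, and put $D=\lceil10w\log m\rceil$. If $\bar u_1,\dots,\bar u_D$ are linearly independent, then the bits $u_i^TGu_j$ with $i<j$ are independent and uniform, because $G$ is a uniform alternating form outside $K$. The probability that all these bits vanish for some such vectors $u_1,\dots,u_D$ of weight at most $w$ is at most
\[
(m+1)^{wD}\,2^{-D(D-1)/2}\le2^{-D^2/4}=m^{-\omega(1)}.
\]
So we may assume that, for every $w$, the set $T_w=\{\bar u:u\in U,\ |u|\le w\}$ spans a space of dimension less than $D$. The vectors of this space are determined by their entries on some fixed set of fewer than $D$ coordinates. A vector of $T_w$ has at most $w$ ones there, so
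\[
|T_w|\le\sum_{i\le w}\binom Di\le(30\log m)^w.
\]
Given $G$, $K$ and $U$, the vertices outside $K$ lie in $B$ independently, each with probability $(\beta-p)/(1-p)\le\beta$. If a vector $u$ of weight $w$ violates~\eqref{eq:good}, then $\bar u\in T_w$ has weight at least $w/2$ and is supported in $B$. A union bound shows that this happens with probability at most $\sum_{w\ge\log m}(30\log m)^w\beta^{w/2}=m^{-\omega(1)}$, as claimed.

Suppose that~\eqref{eq:good} holds and that $U$ contains a nonzero $v\in\FF_2^K$. Then $v\in U_B$. Since $v$ has even weight, $v_i=v_j=1$ for some distinct $i,j\in K$. The image of $U_B$ under $u\mapsto(u_i,u_j)$ contains $(1,1)$, so $u_i=u_j=1$ with probability at least $1/4$. In that case, if $|u|<\log m$, we output $\{i,j\}$ with probability at least $\log^{-2}m$. If $|u|\ge\log m$, then by~\eqref{eq:good} we output two vertices of $K$ with probability at least $1/5$. Since $K\subseteq K'$ and $p/\beta$ is subcritical, Claim~\ref{claim:pair} gives
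\[
\frac{\Pr[U\cap\FF_2^K\ne\{0\}]-m^{-\omega(1)}}{4\log^2m}\le O(p^2/\beta^2).\qedhere
\]
\end{proof}

\subsection{Putting everything together}
\paragraph{Lower bounds.}
We now prove Theorem~\ref{thm:lower}. We may assume that $\delta<1$. Suppose that a polynomial-time tester uses $O(\eps^{-4+\delta})$ copies. Let $1/\eps$ tend to infinity through the powers of two, pad the tester to $m=\Theta(\eps^{-4+\delta})$ rounds, and take $n=m^3$. The value $p=\eps^2=\Theta(m^{-2/(4-\delta)})$ is subcritical. Given a graph $G$, compute $z_1,\dots,z_m$ by~\eqref{eq:embed} and run the tester on $\ket{z_1},\dots,\ket{z_m}$. This is a quantum circuit of size $\poly(m)$. For a Bell--Pauli tester, the Gottesman--Knill theorem makes it a classical one.

We first bound the hits of a Bell--Pauli tester. Choose a uniform $j\in[m]$, run the simulation until $V_j$ has been chosen, and output
\[
U=\Big\{u\in\FF_2^{[j-1]}:|u|\text{ is even and }\sum_iu_iz_i\in V_j\Big\},
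\]
or $\{0\}$ after an abort. For $u,v\in U$, even weight gives $u^TGv=u^T\widetilde Gv=[\sum_iu_iz_i,\sum_iv_iz_i]$, and this is $0$ because $V_j$ is isotropic. If round $j$ is a hit, then $U\cap\FF_2^K\ne\{0\}$. Since $p+b\le2\eps$, Claim~\ref{claim:graph} and Lemma~\ref{lem:hit} bound the distance in Corollary~\ref{cor:hybrid} by
\[
2\eps\cdot m\cdot O(p^2\log^{10}m)=O(\eps^{1+\delta}\log^{10}m)=o(1).
\]
For a non-adaptive tester, this distance is already negligible.

In both cases, Claim~\ref{claim:fresh}, Corollary~\ref{cor:hybrid} and Claim~\ref{claim:graph} show that the simulated transcript for $\PC(m,p)$ is within $o(1)$ of the transcript on $\ket{\psi_\eps}$. With $p=b=0$, they show the same for $\PC(m,0)$ and $\ket{\psi_0}$. Since $2^{-n/2}\le\eps^C$ for small $\eps$, our circuit accepts $\PC(m,p)$ with probability at least $2/3-o(1)$ and $\PC(m,0)$ with probability at most $1/3+o(1)$. This contradicts Claim~\ref{claim:rare}, and proves $(i)$ and $(ii)$.

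For $(iii)$, take any tester of either kind with $m$ rounds, and let $n\ge m^3$ be large. Changing $p$ from $\eps^2$ to $0$ in~\eqref{eq:sigma}, with $b$ fixed, moves the transcript by at most $m\eps^2$. When $p=0$ there are no hits, and the ideal experiment does not depend on $b$. By Claim~\ref{claim:fresh} and Corollary~\ref{cor:hybrid}, the transcripts on $\ket{\psi_\eps}$ and $\ket{\psi_0}$ are within $m\eps^2$ plus a negligible term. Hence $m=\Omega(\eps^{-2})$. \qed

\paragraph{Tolerant testers.}
We turn to Theorem~\ref{thm:upper}. For independent Bell samples $z,z'$ of $\ket\psi$, put
\[
\eta=\Exp\alpha_{z+z'}^2,\qquad\zeta=\Exp\alpha_{z+z'}^4.
\]
The tester of~\cite{ABD} estimates $\eta$. We use the following known bounds; the second is the inverse theorem.

\begin{fact}[\cite{GNW,GIKL,ABD}]\label{fact:inverse}
There are constants $c_0,C_0>0$ such that every pure state satisfies $\eta\ge\FS(\ket\psi)^6$ and $\FS(\ket\psi)\ge c_0\eta^{C_0}$.
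\end{fact}

So $\eta\ge\eps^6$ when we must accept. As $\eps\le1/2$, we can choose $C$ so that $\eta\le\eps^{100}$ when we must reject. Let $\bar\eta=\max(\eta,\eps^6)$. By Chebyshev's inequality, it suffices to estimate $\eta$ with root-mean-square error a small constant times $\bar\eta$, and to compare the estimate with $\eps^6/2$.

Give each point of $\FF_2^{2n}$ the mass $1/N$, and use this measure for norms and inner products. The transform $\widehat f(y)=N^{-1}\sum_x(-1)^{[x,y]}f(x)$ is unitary and satisfies $\|\widehat f\|_\infty\le\|f\|_1$. The Hausdorff--Young inequality therefore gives $\|\widehat f\|_3\le\|f\|_{3/2}$. For pure states, $\|\alpha\|_2=1$ and $\widehat{\alpha^2}=\alpha^2$~\cite{GNW}. By~\eqref{eq:fourier}, the density of $z+z'$ is $\widehat{\alpha^4}$. Thus
\begin{equation}\label{eq:zeta}
\eta=\langle\widehat{\alpha^4},\alpha^2\rangle=\|\alpha\|_6^6,\qquad
\zeta=\langle\widehat{\alpha^4},\alpha^4\rangle\le\|\alpha^4\|_{3/2}^2=\eta^{4/3}.
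\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}$(i)$]
Take $m$ Bell samples, and average $(-1)^{[z_i,z_j]+[z_j,z_k]+[z_k,z_i]}$ over all triples. By~\eqref{eq:fourier}, the mean of this sign given $z_i,z_j$ is $\alpha^2_{z_i+z_j}$, so the average has mean $\eta$. The product of the signs of two triples that share two indices has mean $\zeta$. If they share one index, the mean is at most $\zeta$ by Jensen's inequality. Two random triples meet with probability at most $9/m$. By~\eqref{eq:zeta}, the variance is at most $9\eta^{4/3}/m+O(m^{-3})$. For $m\ge C_1\eps^{-4}$ this is $O(\bar\eta^2/C_1)$, and we take the constant $C_1$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}$(ii)$]
Let $\theta=\eps^{16}$, $s=2\lceil\log_{4/3}(1/\theta)\rceil$ and $m=\lceil4s/\eps^2\rceil$. Take $m$ Bell samples. Accept if some $s+1$ of them have differences that all commute, which we check by exhaustive search.

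Suppose that $\ket\psi$ has fidelity at least $\eps$ with a stabilizer state $\ket\phi$, whose Lagrangian subspace is $L$. The vector $\ket\phi^{\otimes2}$ lies in the span of the $\ket z$ with $z\in C_L$, so each sample lies in $C_L$ with probability at least $\eps^2$. By Chebyshev's inequality, at least $s+1$ samples do so with probability at least $2/3$, and then we accept.

Suppose instead that $\eta\le\eps^{100}$. We count cliques by the method of Alon and R\"odl~\cite{AR}. Fix one sample $z_0$, and let $\nu$ be the distribution of $z+z_0$ for a fresh sample $z$. Let $\lambda$ be the operator norm of the kernel $(-1)^{[x,y]}$ on $L^2(\nu)$. By~\eqref{eq:fourier}, the fourth power of this operator has trace $\zeta$, so $\lambda^2\le\eps^{50}$. Applying the operator to the indicator of a set $Y$ with $\nu(Y)>\theta$ gives
\[
\nu\big(\{x:\nu(Y\cap x^\perp)>\tfrac34\nu(Y)\}\big)\le4\lambda^2/\nu(Y)\le\theta.
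\]
Draw $x_1,\dots,x_s$ from $\nu$, and let $Y_i=\{x_1,\dots,x_{i-1}\}^\perp$. Call step $i$ \emph{shrinking} if $\nu(Y_i)>\theta$ and $\nu(Y_{i+1})\le\frac34\nu(Y_i)$. At most $s/2$ steps are shrinking. If all the $x_i$ commute, then at each remaining step $x_i$ lies in a set of measure at most $\theta$ determined by the earlier steps. So they all commute with probability at most $2^s\theta^{s/2}=(2\eps^8)^s$. We accept with probability at most $m\binom ms(2\eps^8)^s\le m(10e\eps^6)^s\le m\eps^s<1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}$(iii)$]
The six-copy observable $\Omega=N^{-1}\sum_xW_x^{\otimes6}$ of~\cite{GNW} is a tensor product of $n$ Hermitian unitaries on six qubits. On $t$ copies, let $H$ be the average of $\Omega_A$ over all sets $A$ of six copies. Its mean is $\|\alpha\|_6^6=\eta$. If $|A\cap B|=j$ with $1\le j\le5$, then
\[
|\langle\Omega_A\Omega_B\rangle|\le N^{-2}\sum_{x,y}|\alpha_x|^{6-j}|\alpha_y|^{6-j}|\alpha_{x+y}|^j.
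\]
We bound the right side by Young's convolution inequality, using $\|\alpha\|_q\le1$ for $q\ge2$. For $j\le3$ it is at most $\|\alpha^{6-j}\|_{6/(6-j)}^2\|\alpha^j\|_{3/j}\le\eta^{2-j/3}$. For $j=4$ it is at most $\|\alpha^2\|_1\|\alpha^2\|_3\|\alpha^4\|_{3/2}=\eta$. For $j=5$ it is at most $\|\alpha\|_2^2\|\alpha^5\|_1\le\eta^{1/2}$. Together with $\Omega^2=I$, this gives $|\langle\Omega_A\Omega_B\rangle|\le\eta^{2-j/3}$ for all $1\le j\le6$.

Two random sets meet in $j$ copies with probability $O(t^{-j})$. So for $t=\lceil C_1\eps^{-2}\rceil$,
\[
\Var H\le\sum_{j=1}^6O(t^{-j})\,\eta^{2-j/3}=O(\bar\eta^2/C_1).
\]
Since $H$ is an average of $\poly(1/\eps)$ efficiently implementable Hermitian unitaries, Hamiltonian simulation and phase estimation measure it to accuracy $\eps^6/10$, with small constant failure probability, in time $\poly(n,1/\eps)$.
\end{proof}

\subsection{Discussion}
\paragraph{Comparison to other hardness results.}
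Chen, Gong, Ye and Zhang~\cite{CGYZ} give evidence, from a variant of learning parity with noise, that \emph{finding} a close stabilizer state is hard. Leone, Eisert and Oliviero~\cite{LEO} prove conditional worst-case hardness of membership in the stabilizer polytope, given a density matrix. Theorem~\ref{thm:lower} instead concerns a task that does have a polynomial-time algorithm, and shows that efficiency costs extra copies. The closest work in this respect is by Chen, Gong, Haferkamp and Quek~\cite{CGHQ}. They obtain information--computation gaps for other quantum problems, including a quantum planted biclique problem, against low-degree estimators with single-copy measurements and limited adaptivity. Our bound comes from a reduction, and within the Bell--Pauli model it allows any polynomial-time adaptivity.

\paragraph{Earlier uses of the same tools.}
Grewal, Iyer, Kretschmer and Liang~\cite{GIKL} search for cliques in the commutation graph of Bell difference samples in order to learn a close stabilizer state. Haug and Kim~\cite{HK} reuse Bell samples to estimate a commutation statistic. Averaging an observable over all subsets of the copies, as in Theorem~\ref{thm:upper}$(iii)$, follows B\u{a}descu, O'Donnell and Wright~\cite{BOW}.

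\paragraph{What remains open.}
Theorem~\ref{thm:lower} does not cover general adaptive two-copy measurements, even Clifford ones that treat the two copies differently. Our argument needs the differences $x+y$ of the measured Paulis $W_x\otimes W_y$ to commute. We do not know whether the exponent $4$ persists without this condition, or whether the exponent $2$ in Theorem~\ref{thm:upper}$(iii)$ is optimal among all polynomial-time quantum algorithms.

\end{document}
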